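# A Short Proof of the Approximation Theorem for Hybrid Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, complete proof of Sanfelice's theorem that hybrid recurrent neural networks (HyRNNs) approximate the solutions to hybrid dynamical systems. The key is that a system whose flow and jump maps are shallow networks embeds exactly in a HyRNN. When the time horizon is fixed before the network, as in the original proof sketch, the theorem follows from this embedding and one scalar inequality. The printed statement is stronger, since one network must serve all horizons. We prove that statement too, with a coordinate projection as output and without the Lipschitz hypotheses.

## 1 Introduction

One hidden layer suffices to approximate a continuous function on a compact set. This was proved for sigmoidal activations in (Cybenko 1989; Hornik, Stinchcombe, and White 1989), and for all continuous nonpolynomial activations in (Leshno et al. 1993).

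The passage from functions to trajectories over bounded horizons was made in (Funahashi and Nakamura 1993) for continuous time and in (Jin, Nikiforuk, and Gupta 1995) for discrete time. Over unbounded horizons, (Garzon and Botelho 1999) treats orbits of maps and (Hanson and Raginsky 2020) treats stable continuous-time systems. Outside the neural setting, (Bournez and Pouly 2017) constructs one polynomial differential equation that follows any continuous function from a suitable initial state.

The paper of Sanfelice, cited below as [S], considers hybrid systems

$$\mathcal H:\quad \dot x=f(x)\quad x\in C,\qquad\quad x^+=g(x)\quad x\in D \tag{1}$$

with state $x\in\mathbb R^n$. Its main result, [S, Theorem 3.4], asserts that a recurrent network which flows and jumps together with $\mathcal H$ reproduces the solutions to any precision. The only argument we know of is the sketch in [S]. It rests on a tube bound obtained by composing one comparison function per flow interval, and it passes through three auxiliary hybrid systems, with two successive error estimates.

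The sketch fixes the horizon before the network, whereas the statement fixes the network first. Section 3 derives both versions from one algebraic identity, Proposition 3.2.

- Proposition 3.3 is the version that the sketch addresses. Its proof needs a single scalar estimate, no composed tube bound, and no tuning of time constants.
- Theorem 3.4 gives the statement as printed, for which we know of no earlier proof. Its proof is longer than that of Proposition 3.3 and independent of it.

No result of [S] is used.

**Notation:** We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, and $I$ for the identity matrix. We identify $\mathbb R^2$ with $\mathbb C$ and set $\operatorname{sat}(y):=\max\{-1,\min\{1,y\}\}$.

## 2 Preliminaries

### Universal Approximation of Functions

Let $\bar\sigma:\mathbb R\to\mathbb R$ be continuous and not a polynomial. A map $\mathbb R^d\to\mathbb R^m$ is a *$\bar\sigma$-network* if each component is a finite linear combination of functions $\bar\sigma\circ h$, with $h:\mathbb R^d\to\mathbb R$ affine.

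**Theorem 2.1** *(universal approximation) For each compact $K\subset\mathbb R^d$, continuous $\ell:K\to\mathbb R^m$, and $\delta>0$, some $\bar\sigma$-network is within $\delta$ of $\ell$ on $K$.*

This is (Pinkus 1999, Theorem 3.1), applied to each component of a continuous extension of $\ell$.

### Two Classical Existence Theorems

We use two other published results.

- *Peano's theorem with continuation* (Hartman 1964, Chapter II). If $F:[t_0,\infty)\times\mathbb R^d\to\mathbb R^d$ is continuous, then from each initial value $\dot y=F(t,y)$ has a solution that either exists for all $t\ge t_0$ or becomes unbounded in finite time.
- *The Schauder–Tychonoff theorem* (Tychonoff 1935). A continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point.

### Hybrid Dynamical Systems

We follow (Goebel, Sanfelice, and Teel 2012). A *hybrid time domain* is a finite or infinite union $\bigcup_j I^j\times\{j\}$, where $I^j=[t_j,t_{j+1}]$ and $0=t_0\le t_1\le\cdots$. The last interval, if there is one, may be open on the right or unbounded. A *hybrid arc* is a function $x(t,j)$ on such a domain that is locally absolutely continuous in $t$.

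Flow equations are required to hold almost everywhere on each $I^j$. Jump equations relate $x^+=x(t_{j+1},j+1)$ to $x=x(t_{j+1},j)$. A *solution* to $\mathcal H$ is a hybrid arc that satisfies the equations in (1), starts in $\overline C\cup D$, lies in $C$ on the interior of each $I^j$, and lies in $D$ before each jump.

## 3 Hybrid Dynamic Recurrent Neural Networks (HyRNNs)

The HyRNN of [S] has state $\eta\in\mathbb R^N$, output $\zeta\in\mathbb R^n$, and dynamics

$$\mathcal H_a:\ \begin{cases}\dot\eta=-T_f\eta+W_f\sigma_f(\eta)&\text{when }\mathcal H\text{ flows}\\ \eta^+=-T_g\eta+W_g\sigma_g(\eta)&\text{when }\mathcal H\text{ jumps.}\end{cases} \tag{2}$$

The matrices $T_f,T_g$ are diagonal, and $\sigma_f,\sigma_g$ apply scalar activations $\bar\sigma_f,\bar\sigma_g$ to each coordinate. A solution $\eta$ shares its hybrid time domain with the accompanying solution to $\mathcal H$, or with an initial part of it. The output map is left free in [S]. So that it does none of the work, **we always take $\zeta$ to be the first $n$ coordinates of $\eta$.**

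**Assumption 3.1** *The sets $C,D$ are compact, the maps $f:C\to\mathbb R^n$ and $g:D\to\mathbb R^n$ are continuous, and $\bar\sigma_f,\bar\sigma_g$ are continuous and not polynomials.*

This is [S, Assumption 3.1] without its condition on the zeros of the activations.

### Basic Properties

The idea of turning the arguments of the activation into state variables is due to (Funahashi and Nakamura 1993). Their construction leaves a bias term that must be made small; see (Trischler and D'Eleuterio 2015, Section 2.1). In [S], an extra state component approximates the bias. The familiar device of a constant unit removes this error altogether.

**Proposition 3.2** *(exact embedding) Let $d\ge n$ and $\tau_f,\tau_g\in\mathbb R$. Let $F,G:\mathbb R^d\to\mathbb R^d$ be a $\bar\sigma_f$-network and a $\bar\sigma_g$-network, respectively. There are a HyRNN with $T_f=\tau_fI$, $T_g=\tau_gI$ and an affine map $\iota(\xi)=(\xi,\ldots)\in\mathbb R^N$ such that $\iota\circ\xi$ satisfies (2) whenever the hybrid arc $\xi$ satisfies*

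$$\dot\xi=-\tau_f\xi+F(\xi),\qquad \xi^+=-\tau_g\xi+G(\xi). \tag{3}$$

**Proof.** Let $\iota(\xi)=A\xi+\theta$ list the coordinates of $\xi$, every affine function occurring in $F$ or $G$, a constant at which $\bar\sigma_f\ne0$, and a constant at which $\bar\sigma_g\ne0$. Then $F$ and all constant vectors are matrix multiples of $\sigma_f\circ\iota$. Likewise, $G$ and all constant vectors are matrix multiples of $\sigma_g\circ\iota$. Hence there are matrices $W_f,W_g$ with

$$W_f\sigma_f(\iota(\xi))=AF(\xi)+\tau_f\theta,\qquad W_g\sigma_g(\iota(\xi))=AG(\xi)+(1+\tau_g)\theta .$$

For $\eta=A\xi+\theta$, the identities $\dot\eta=A\dot\xi$ and $\eta^+=A\xi^++\theta$ are now exactly (2). ■

### Approximation Properties of HyRNN

We first treat the order of quantifiers used in the sketch in [S].

**Proposition 3.3** *(prescribed horizon) Let $\varepsilon>0$, $T\ge0$, $J\in\mathbb N$, and $\tau_f,\tau_g\in\mathbb R$. Suppose Assumption 3.1 holds, $f$ is Lipschitz on $C+\varepsilon\mathbb B$, and $g$ is Lipschitz on $D+\varepsilon\mathbb B$. Then there is a HyRNN with $T_f=\tau_fI$, $T_g=\tau_gI$ that has, for each solution $x$ to $\mathcal H$, a solution with $|x-\zeta|\le\varepsilon$ on $\operatorname{dom}x\cap([0,T]\times\{0,\ldots,J\})$.*

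**Proof.** Let $L\ge2$ bound both Lipschitz constants, and put $\delta:=\varepsilon e^{-LT}L^{-J}$. By Theorem 2.1, choose $F,G$ so that the right-hand sides of (3) are within $\delta$ of $f$ on $C+\varepsilon\mathbb B$ and of $g$ on $D+\varepsilon\mathbb B$, respectively.

Solve (3) along $\operatorname{dom}x$ from $\xi(0,0)=x(0,0)$, and set $r:=|\xi-x|+\delta$. As long as $|\xi-x|\le\varepsilon$,

$$\dot r\le L|\xi-x|+\delta\le Lr,\qquad r^+\le L|\xi-x|+2\delta\le Lr .$$

So $r(t,j)\le\delta e^{Lt}L^j\le\varepsilon$ within the horizon. The error is thus at most $\varepsilon-\delta$ and never reaches $\varepsilon$. In particular, $\xi$ stays bounded and exists throughout the horizon. Apply Proposition 3.2. ■

Closeness of the maps cannot by itself give one network for all horizons. For example, $e^{it}$ solves $\dot x=ix$ on the unit circle. For any $\delta>0$, every solution to $\dot\xi=i(1+\delta)\xi$ is at distance at least $1$ from $e^{it}$ at some time. To obtain the printed statement, we therefore do not approximate $f$ and $g$. We store the solution in the initial state of the network and play it back.

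**Theorem 3.4** *(approximation by HyRNN) Suppose Assumption 3.1 holds, and let $\varepsilon>0$. There exist $N$ and matrices $T_f,W_f,T_g,W_g$ such that, for each solution $x$ to $\mathcal H$, some solution $\eta$ to $\mathcal H_a$ with $\operatorname{dom}\eta=\operatorname{dom}x$ satisfies*

$$|x(t,j)-\zeta(t,j)|\le\varepsilon\qquad\forall(t,j)\in\operatorname{dom}x .$$

Restricting to $t\le T$ and $j\le J$ gives [S, Theorem 3.4] as printed.

The proof combines known devices. Step 2 is first-order sigma-delta modulation; see (Daubechies and DeVore 2003). Step 3 views a superposition of signed pulses as a deterministic trajectory, as in (Corron et al. 2006), and uses the Lyapunov–Perron method from shadowing theory; see (Palmer 2000). Step 4 is the interval covering argument of (Li and Yorke 1975).

**Proof.** Solutions take values in the compact set $C\cup D\cup g(D)$, and $f$ is bounded on $C$. Hence one constant $M>0$ bounds $|x|$ and $|\dot x|$ for all solutions. It suffices to prove the following.

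*Claim. For each $\delta\in(0,\frac1{16}]$ there is a system (3), with $\tau_f=0$, $\tau_g=-1$ and a state coordinate $z$, such that every scalar hybrid arc $x$ with $|x|,|\dot x|\le\frac1{16}$ admits a solution on $\operatorname{dom}x$ with $|z-x|\le5\delta$.*

Indeed, take $n$ uncoupled copies, one for each component of $x/(16M)$. Multiply the state by $16M$, which preserves the form (3), and list the $z$ coordinates first. Proposition 3.2 then gives a HyRNN with error at most $80M\sqrt n\,\delta$, which is at most $\varepsilon$ for small $\delta$.

*The system.* The state is $(z,p,u,v,w)\in\mathbb R^4\times\mathbb C$. Define the continuous function $\beta:\mathbb C\to[0,3]$ by $\beta(re^{i\varphi}):=3\min\{1,2r\}\sin4\varphi$ in the sector $0\le\varphi\le\pi/4$, and $\beta:=0$ elsewhere. Put

$$Q(u,v,w):=\beta(w)\operatorname{sat}(8(u+v)),\qquad\lambda:=6/\delta .$$

Write $\approx$ for "within $\delta$ whenever all arguments have modulus at most $4$." By Theorem 2.1, choose

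$$\begin{aligned}
\Omega(w)&\approx(i+1-|w|^2)w, &\qquad Z(z,u,v,w)&\approx Q-z,\\
U(u,v,w)&\approx u-Q, & V(u,v,w)&\approx Q-v,\\
P(p)&\approx\sin(\pi p/\delta), & R(z,p)&\approx\sin(\pi p/\delta),
\end{aligned}$$

where $\Omega,Z,U,V$ are $\bar\sigma_f$-networks and $P-p$, $R-z$ are $\bar\sigma_g$-networks. The system

$$\begin{aligned}
\dot z&=Z, &\quad \dot p&=0, &\quad (\dot u,\dot v,\dot w)&=\lambda(U,V,\Omega),\\
z^+&=R, & p^+&=P, & (u,v,w)^+&=(u,v,w)
\end{aligned}$$

has the required form and does not depend on $x$.

Now fix $x$. Since $(u,v,w)$ is unaffected by jumps and by $(z,p)$, we construct it as a function of $s=\lambda t\in[0,\infty)$. A prime denotes $d/ds$.

*Step 1: $w$ produces pulses.* Solve $w'=\Omega(w)$ from $w(0)=1$. The field $\Omega$ points outward on $|w|=\frac12$ and inward on $|w|=2$, so $w$ stays between these circles for all $s\ge0$. Its argument satisfies $|\varphi'-1|\le2\delta\le\frac18$.

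Let $s_k$ be the time at which $\varphi=2\pi k$, and let $b:=\beta\circ w$. Since $\int_0^{\pi/4}3\sin4\varphi\,d\varphi=\frac32$, the bound on $\varphi'$ gives

$$5\le s_{k+1}-s_k\le8,\qquad b=0\ \text{ on }[s_k+1,s_{k+1}],\qquad 1\le\int_{s_k}^{s_k+1}b\le2. \tag{4}$$

*Step 2: the signs of the pulses encode the flow of $x$.* For almost every $t\in I^j$ put $\alpha(\lambda t):=x(t,j)+\dot x(t,j)$, and put $\alpha:=0$ elsewhere. Then $|\alpha|\le\frac18$. Define recursively, on $[s_k,s_{k+1}]$,

$$c:=a_kb,\qquad E(s):=\int_0^s(c-\alpha),\qquad a_k:=\begin{cases}-1&\text{if }E(s_k)\ge0\\+1&\text{otherwise.}\end{cases}$$

By (4), the integral of $|\alpha|$ over this interval is at most $1$, so $a_k\,(E(s_{k+1})-E(s_k))\in[0,3]$. By induction, $|E(s_k)|\le3$. Since $E$ varies by at most $3$ on each interval,

$$|E(s)|\le6=\lambda\delta\qquad\forall s\ge0. \tag{5}$$

*Step 3: $(u,v)$ reproduces the signs.* The functions

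$$\bar u(s):=\int_s^\infty e^{s-r}c(r)\,dr,\qquad\bar v(s):=\int_0^se^{r-s}c(r)\,dr$$

are bounded by $3$ and satisfy $\bar u'=\bar u-c$ and $\bar v'=c-\bar v$. Their sum is $\int_0^\infty e^{-|s-r|}c(r)\,dr$. For $s\in[s_k,s_k+1]$, the $k$-th pulse dominates this integral, since (4) gives

$$a_k(\bar u+\bar v)(s)\ge e^{-1}-4\sum_{m\ge1}e^{1-5m}>\tfrac14 .$$

Let $u=\bar u+\mu$ and $v=\bar v+\nu$ with $|\mu|,|\nu|\le\delta$. Then $a_k(u+v)\ge\frac18$ on $[s_k,s_k+1]$, while $b=c=0$ outside these intervals. Therefore

$$Q(u(s),v(s),w(s))=c(s)\qquad\forall s\ge0. \tag{6}$$

It follows that $d_1:=U(u,v,w)-(u-c)$ and $d_2:=V(u,v,w)-(c-v)$ are bounded by $\delta$.

Let $\mathcal K$ be the set of pairs $(\mu,\nu)$ of $2\delta$-Lipschitz functions $[0,\infty)\to[-\delta,\delta]$. It is convex and, by Arzelà–Ascoli, compact for locally uniform convergence. Send $(\mu,\nu)\in\mathcal K$ to

$$\tilde\mu(s):=-\int_s^\infty e^{s-r}d_1(r)\,dr,\qquad\tilde\nu(s):=\int_0^se^{r-s}d_2(r)\,dr .$$

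Both functions are bounded by $\delta$, and $\tilde\mu'=\tilde\mu+d_1$, $\tilde\nu'=-\tilde\nu+d_2$. So the image lies in $\mathcal K$. The map is continuous by dominated convergence, and Schauder–Tychonoff provides a fixed point. At that point,

$$u'=u-c+d_1=U,\qquad v'=c-v+d_2=V,$$

and (6) holds.

*Step 4: $p$ reproduces the values after jumps.* For each $j$ occurring in $\operatorname{dom}x$, let $Y_j:=x(t_j,j)+[-\delta,\delta]$. This interval is a full period of $\sin(\pi p/\delta)$, so the intermediate value theorem gives

$$P(Y_j)\supset[-1+\delta,1-\delta]\supset Y_{j+1}.$$

Choosing preimages backward shows that the nested compact sets $\{p:P^j(p)\in Y_j\text{ for }0\le j\le m\}$ are nonempty. A point common to all of them has an orbit with $p_j\in Y_j$ for every $j$. Set $p(t,j):=p_j$. Since $R$ and $P$ differ by at most $2\delta$,

$$|R(z,p_j)-x(t_{j+1},j+1)|\le3\delta\qquad\text{whenever }|z|\le4. \tag{7}$$

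*Step 5: $z$ follows $x$.* Solve for $z$ along $\operatorname{dom}x$ from $z(0,0)=x(0,0)$, and put

$$\psi(t,j):=z(t,j)-x(t,j)-E(\lambda t)/\lambda .$$

Then $\psi(0,0)=0$. As long as $|z|\le4$, each jump ends with $|\psi|\le4\delta$, by (5) and (7). During flows,

$$\dot\psi=Z-\dot x-(c-x-\dot x)=-\psi+\big(Z-(c-z)\big)-E/\lambda .$$

By (5) and (6), $|\dot\psi+\psi|\le2\delta$, so variation of constants shows that flows preserve $|\psi|\le4\delta$.

Thus $|z-x|\le5\delta$, and hence $|z|\le\frac38$. So $|z|$ never reaches $4$, and $z$ exists and satisfies this bound on all of $\operatorname{dom}x$. This proves the claim and the theorem. ■

**Remark 3.5** The network of Theorem 3.4 has $T_f=0$ and $T_g=-I$, as the statement in [S] allows. Its initial state encodes the whole solution, so the theorem asserts existence and is not a prediction method. Proposition 3.3 allows any time constants, including the positive ones in the sketch in [S], and its initial state is simply $\iota(x(0,0))$.

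### Approximating the Bouncing Ball

The bouncing ball in [S] has height $x_1$, velocity $x_2$, and gravitational constant $\gamma$. Its energy $\gamma x_1+x_2^2/2$ never increases, and intersecting $C$ and $D$ with an energy sublevel set makes them compact. Theorem 3.4 then gives one HyRNN that follows each solution starting in that set through all of its impacts, even when there are infinitely many.

## 4 Conclusion

An exact affine embedding replaces the chain of auxiliary systems in [S]. For a prescribed horizon, the approximation theorem then reduces to the inequalities $\dot r\le Lr$ and $r^+\le Lr$. For all horizons at once, it follows from a playback construction that uses only bounds on the size and speed of the solutions.

## References

[S] Sanfelice, R. G. HyRNN: Hybrid Recurrent Neural Networks for Approximating Hybrid Dynamical Systems.

Bournez, O.; and Pouly, A. 2017. A universal ordinary differential equation. arXiv:1702.08328.

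Corron, N. J.; Hayes, S. T.; Pethel, S. D.; and Blakely, J. N. 2006. Chaos without nonlinear dynamics. *Physical Review Letters*, 97: 024101.

Cybenko, G. 1989. Approximation by superpositions of a sigmoidal function. *Mathematics of Control, Signals and Systems*, 2(4): 303–314.

Daubechies, I.; and DeVore, R. 2003. Approximating a bandlimited function using very coarsely quantized data: A family of stable sigma-delta modulators of arbitrary order. *Annals of Mathematics*, 158(2): 679–710.

Funahashi, K.-I.; and Nakamura, Y. 1993. Approximation of dynamical systems by continuous time recurrent neural networks. *Neural Networks*, 6(6): 801–806.

Garzon, M.; and Botelho, F. 1999. Dynamical approximation by recurrent neural networks. *Neurocomputing*, 29.

Goebel, R.; Sanfelice, R. G.; and Teel, A. R. 2012. *Hybrid Dynamical Systems: Modeling, Stability, and Robustness*. Princeton University Press.

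Hanson, J.; and Raginsky, M. 2020. Universal simulation of stable dynamical systems by recurrent neural nets. In *Learning for Dynamics and Control*, PMLR 120: 384–392.

Hartman, P. 1964. *Ordinary Differential Equations*. Wiley.

Hornik, K.; Stinchcombe, M.; and White, H. 1989. Multilayer feedforward networks are universal approximators. *Neural Networks*, 2(5): 359–366.

Jin, L.; Nikiforuk, P. N.; and Gupta, M. M. 1995. Approximation of discrete-time state-space trajectories using dynamic recurrent neural networks. *IEEE Transactions on Automatic Control*, 40.

Leshno, M.; Lin, V. Y.; Pinkus, A.; and Schocken, S. 1993. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6(6): 861–867.

Li, T.-Y.; and Yorke, J. A. 1975. Period three implies chaos. *American Mathematical Monthly*, 82(10): 985–992.

Palmer, K. 2000. *Shadowing in Dynamical Systems: Theory and Applications*. Kluwer.

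Pinkus, A. 1999. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 8: 143–195.

Trischler, A. P.; and D'Eleuterio, G. M. T. 2015. Synthesis of recurrent neural networks for dynamical system simulation. arXiv:1512.05702.

Tychonoff, A. 1935. Ein Fixpunktsatz. *Mathematische Annalen*, 111: 767–776.
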